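\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ca}{\widetilde{\chi}_{\alpha}}
\newcommand{\Da}{\widetilde{D}_{\alpha}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Strong converse exponents of Hadamard channels:\\
approximate simulation of arbitrary channels\\ and failure of additivity}
\author{Claude}
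\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong converse exponent of a quantum channel measures how fast the
probability of correct decoding must decay when classical messages are sent at a
rate above capacity. Hadamard channels have a single-letter classical capacity.
We show that their strong converse exponents are nevertheless as complicated as
those of arbitrary channels. Given any finite-dimensional channel, we construct a
Hadamard channel whose exponent is a translate of the given one, to any
prescribed accuracy on any bounded interval of rates. The approximation is
uniform in the number of channel uses across which codewords may be entangled.
It follows that, for each order $1<\alpha<\infty$, some Hadamard channels violate
additivity of the sandwiched R\'enyi Holevo information by an arbitrarily large
amount. Entangled codewords and classical feedback can each lower the exponent of
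a suitable Hadamard channel by an arbitrarily large amount, and no fixed block
length is optimal for the whole class. The classical capacity of every
finite-dimensional channel can be read off, to any accuracy, from the exponent of
a Hadamard channel.
\end{abstract}

\section{Introduction}

The classical capacity of a quantum channel $\cN$ is
\[
C(\cN)=\lim_{k\to\infty}\frac1k\,\chi(\cN^{\otimes k}),
\]
where $\chi$ is the Holevo information \cite{Hol98,SW97}. The limit cannot be
dropped in general, because codewords entangled across channel uses can do better
than product codewords \cite{H09}. It can be dropped for entanglement-breaking
channels \cite{S02} and for their complements, the Hadamard channels
\cite{KMNR07,BHTW10}. These two classes are the standard examples in which
entanglement between inputs is useless.

Wilde, Winter, and Yang \cite{WWY14} proved that, for both classes, the success
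probability decays exponentially at every rate above capacity. Their tool was the
sandwiched R\'enyi Holevo information $\ca$. For entanglement-breaking channels
they proved that $\ca$ is subadditive. The reason is that conjugating the output
by a positive operator preserves that class. Conjugation does not preserve the
Hadamard class, and there they used a perturbation argument that works only for
$\alpha$ near one.

This difference between the two classes has persisted. Mosonyi and Ogawa
\cite{MO17} proved that $\ca$ determines the exact rate of decay for product
codewords. They deduced a single-letter strong converse exponent for
entanglement-breaking channels and for the covariant channels of
Ref.~\cite{KW09}. Ding and Wilde \cite{DW18} showed that classical feedback does
not change the exponent of an entanglement-breaking channel. Fang \cite{F26}
obtained a single-letter exponent for generalized amplitude-damping channels. An
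exponential strong converse is now known for every finite-dimensional channel
\cite{CT26,BT26}, with an exponent that involves a regularization. For Hadamard
channels, Song and Fang \cite{SF26} proved that product codewords remain optimal
at second order.

It is thus natural to expect that Hadamard channels have a single-letter exponent
too, and that the restriction on $\alpha$ in Ref.~\cite{WWY14} comes only from
the proof. We show that this expectation is false. Every finite-dimensional
channel can be hidden inside a Hadamard channel in such a way that the strong
converse exponent reveals it.

\section{Summary of results}

All channels in this paper are finite-dimensional. Let $\sE_k(\cN,R)$ be the
strong converse exponent at rate $R$ when codewords are products over blocks of
$k$ channel uses, so that the best success probability over $n$ uses is about
$2^{-n\sE_k(\cN,R)}$. A smaller exponent is better. The case $k=1$ corresponds to
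product codewords, and $k=\infty$ to arbitrary codewords. Precise definitions
appear in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $\cN$ be a channel, let $\varepsilon>0$ and $R_{\max}>0$, and let
$1<\alpha_0\le\alpha_1<\infty$. There are a Hadamard channel $\cH$ and constants
$c,\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every channel $\cK$ and every $\alpha\in[\alpha_0,\alpha_1]$,
\begin{equation}\label{eq:main-a}
0\le\ca(\cH\otimes\cK)-\ca(\cN\otimes\cK)-c+\frac{\alpha}{\alpha-1}\,\gamma
\le\varepsilon .
\end{equation}
\item[(b)] For every $k\in\{1,2,\ldots,\infty\}$ and every $R\in[0,R_{\max}]$,
\begin{equation}\label{eq:main-b}
\sE_k(\cN,R)+\gamma-\varepsilon\le\sE_k(\cH,R+c)\le\sE_k(\cN,R)+\gamma .
\end{equation}
\end{enumerate}
The channel $\cH$ is constructed explicitly from a dilation of $\cN$. The
constants $c$ and $\gamma$ depend on $\cN$ only through its input and output
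dimensions.
\end{theorem}

Section~\ref{sec:consequences} derives four consequences.
\begin{itemize}
\item For each $\alpha\in(1,\infty)$, the difference
$\ca(\cH^{\otimes2})-2\ca(\cH)$ is unbounded over Hadamard channels. Entangling
pairs of inputs can lower the exponent by any amount
(Corollary~\ref{cor:nonadd}). The range of orders is exact, since additivity
holds on the Hadamard class at $\alpha=1$ and at $\alpha=\infty$.
\item For each $\alpha\in(1,\infty)$, there is a Hadamard channel for which the
regularization of $\ca$ is not attained at any finite block length. Also, no
finite $k$ gives $\sE_k=\sE_\infty$ for all Hadamard channels
(Corollary~\ref{cor:blocks}).
\item Classical feedback can lower the exponent of a Hadamard channel by any
amount (Corollary~\ref{cor:feedback}).
\item The capacity of an arbitrary channel is determined, to any accuracy, by the
rate at which the exponent of a Hadamard channel crosses the level $\gamma$
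(Corollary~\ref{cor:capacity}).
\end{itemize}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item Every channel is an isometry followed by the discarding of some qubits. It
is therefore enough to imitate the discarding of one qubit by a Hadamard channel
$\cG$.
\item The channel $\cG$ acts on the qubit and on $\ell$ large registers. Its
complement groups the qubit with one register chosen at random, and then measures
and reprepares each group. The receiver's output splits into two subspaces. In
one of them, which has probability close to $1/4$, the qubit is lost to the
environment.
\item A pure input produces roughly equally mixed outputs in the two subspaces.
However, the subspace in which the qubit is lost is about $\ell/3$ times larger,
so it carries about $\log\ell$ more bits. At a fixed order $\alpha\in(1,\infty)$,
it dominates $\ca$ when $\ell$ is large. We prove this with an error that does
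not depend on the channel that supplies the qubit.
\item Because of this uniformity, partial traces can be replaced by copies of
$\cG$ one at a time, in any tensor product. This gives (a), and the
Mosonyi--Ogawa formula turns (a) into (b).
\end{enumerate}

Several ingredients have earlier sources. The building block is Werner's cloning
channel \cite{W98}, whose relation to Hadamard channels was studied by Br\'adler
\cite{B11}. The splitting of a symmetric subspace of a composite system into two
parts was used by Vollbrecht and Werner \cite{VW01}. The similarity of the
symmetric and antisymmetric subspaces in large dimension is the basis of data
hiding with Werner states \cite{EW02}. Attaching many extra bits to one branch of
a channel is in the spirit of Shor's channel extension \cite{S04}. Cheng and
Berta \cite{CB26} found a related contrast between an additive capacity and a
non-additive R\'enyi quantity, for entanglement-assisted communication below
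capacity.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation and norms.} Logarithms are to base two. For
$\alpha\in(1,\infty)$ we always write
\[
u=\frac{\alpha-1}{\alpha},\qquad\beta=\min\{u,1-u\}.
\]
The Schatten norm is $\|\cdot\|_\alpha$. For a completely positive map $\cM$, put
$\nu_\alpha(\cM)=\max_\rho\|\cM(\rho)\|_\alpha$, where $\rho$ ranges over states.

Let $\Pi_i$ be mutually orthogonal projectors, and let
$K=\sum_i\sqrt{w_i}\,\Pi_i$ with $w_i\ge0$. Since $XX^\dagger$ and $X^\dagger X$
have the same nonzero eigenvalues, every $Y\ge0$ satisfies
\begin{equation}\label{eq:blocks}
\|KYK\|_\alpha=\|Y^{1/2}K^2Y^{1/2}\|_\alpha
\le\sum_iw_i\,\|\Pi_iY\Pi_i\|_\alpha .
\end{equation}
We also use the inequalities of Bhatia and Kittaneh \cite{BK90} for a block
matrix $Y=[Y_{gh}]$:
\begin{equation}\label{eq:BK}
\|Y\|_\alpha^\alpha\le\sum_{g,h}\|Y_{gh}\|_\alpha^\alpha\quad(1\le\alpha\le2),
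\qquad
\|Y\|_\alpha^2\le\sum_{g,h}\|Y_{gh}\|_\alpha^2\quad(\alpha\ge2).
\end{equation}

\textbf{Entanglement-breaking and Hadamard channels.} A channel is
entanglement-breaking if it has the form $X\mapsto\sum_x\Tr\{M_xX\}N_x$ with
$M_x,N_x\ge0$. This class is closed under tensor products and under composition
with arbitrary channels. If $\cN(X)=\Tr_E\{VXV^\dagger\}$ for an isometry
$V:A\to BE$, then $\cN^c(X)=\Tr_B\{VXV^\dagger\}$ is a complement of $\cN$. A
channel is Hadamard if it has an entanglement-breaking complement.

\textbf{Sandwiched R\'enyi quantities.} For a state $\rho$ and a positive
definite state $\sigma$, the sandwiched R\'enyi relative entropy
\cite{WWY14,MDSFT13} is
\[
\Da(\rho\|\sigma)=\frac1u\log\big\|\sigma^{-u/2}\rho\,\sigma^{-u/2}\big\|_\alpha .
\]
We use the associated Holevo information in its radius form \cite{WWY14,MO17},
\begin{equation}\label{eq:radius}
\ca(\cN)=\inf_{\sigma>0}\max_\rho\Da(\cN(\rho)\|\sigma).
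\end{equation}
At $\alpha=1$, the same formula with the relative entropy gives $\chi(\cN)$
\cite{SW01}. We need three known facts.
\begin{enumerate}
\item For all $\alpha>1$, $\Da$ does not increase under channels
\cite{FL13,B13}.
\item The quantity $\ca(\cN)$ is nondecreasing in $\alpha$, tends to $\chi(\cN)$
as $\alpha\downarrow1$, and lies in $[0,\log d_B]$, where $d_B$ is the output
dimension \cite{WWY14,MDSFT13,MO17}.
\item It is superadditive:
$\ca(\cN_1\otimes\cN_2)\ge\ca(\cN_1)+\ca(\cN_2)$ \cite{B13}.
\end{enumerate}

\textbf{Strong converse exponents.} Let $n$ be a multiple of $k$. Consider codes
for $\cN^{\otimes n}$ with at least $2^{nR}$ equiprobable messages, in which each
codeword is a product of $n/k$ states on blocks of $k$ inputs. The decoder is
arbitrary. Let $p_k(n,R)$ be the supremum of their success probabilities. Define
\[
\sE_k(\cN,R)=\inf_{n}\Big[-\frac1n\log p_k(n,R)\Big],\qquad
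\sE_\infty(\cN,R)=\inf_n\Big[-\frac1n\log p_n(n,R)\Big].
\]
Products of codes are codes, so both infima are also limits. Both exponents are
nondecreasing in $R$. Since $p_k(n,R)\le p_n(n,R)$, we have
\begin{equation}\label{eq:inf}
\sE_\infty(\cN,R)=\inf_{k<\infty}\sE_k(\cN,R).
\end{equation}
The theorem of Mosonyi and Ogawa \cite{MO17}, applied to product codewords for
$\cN^{\otimes k}$, states that
\begin{equation}\label{eq:MO}
\sE_k(\cN,R)=\sup_{\alpha>1}\;u\Big(R-\frac1k\ca(\cN^{\otimes k})\Big)
\qquad(R\ge0,\ k<\infty).
\end{equation}

\section{A Hadamard channel that can discard a qubit}\label{sec:gadget}

Fix integers $\ell\ge2$ and $D\ge3$. Let $Q$ be a qubit, let $Z_1,\ldots,Z_\ell$
have dimension $D$, and put $Z=Z_1\cdots Z_\ell$. A hat denotes a second copy of
a system. Let $F_0$ swap $Q$ with $\hat Q$, and let $F_i$ swap $Z_i$ with
$\hat Z_i$. On $QZ\hat Q\hat Z$, define
\begin{equation}\label{eq:J}
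J=\frac1\ell\sum_{i=1}^\ell\ \frac{I+F_0F_i}{2D+1}
\prod_{\substack{1\le j\le\ell\\ j\ne i}}\frac{I+F_j}{D+1}.
\end{equation}
The map $\cG$ has input system $QZ$, has the support of $J$ as its output space,
and acts as
\begin{equation}\label{eq:G}
\cG(X)=J^{1/2}\,(X\otimes I_{\hat Q\hat Z})\,J^{1/2}.
\end{equation}

\begin{lemma}\label{lem:hadamard}
The map $\cG$ is a Hadamard channel.
\end{lemma}

\begin{proof}
Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. Integration over Haar
random pure states $\psi$ gives
\[
\frac{I+F}{d+1}=d\int\psi\otimes\psi\,d\psi .
\]
This operator is separable, and its partial trace is $I$. Each summand of
\eqref{eq:J} is a tensor product of such operators, one with $d=2D$ and the
others with $d=D$. Hence $\Tr_{\hat Q\hat Z}J=I$, so $\cG$ preserves the trace.
Also $J=\sum_xM_x\otimes N_x$, with finitely many $M_x\ge0$ on $QZ$ and
$N_x\ge0$ on $\hat Q\hat Z$.

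A dilation of $\cG$ is
$\ket a\mapsto\sum_yJ^{1/2}(\ket a\ket y)\otimes\ket y_E$, where $y$ runs over an
orthonormal basis of $\hat Q\hat Z$. The corresponding complement has entries
$\bra y\cG^c(X)\ket{y'}=\Tr\{J(X\otimes\ket y\bra{y'})\}$. Thus
$\cG^c(X)=\sum_x\Tr\{M_xX\}N_x^T$, which is entanglement-breaking.
\end{proof}

We next diagonalize $J$. Put $P_i^\pm=(I\pm F_i)/2$, and define projectors on
$Z\hat Z$ by
\[
T_0=\prod_{j=1}^\ell P_j^+,\qquad
T_i=P_i^-\prod_{\substack{1\le j\le\ell\\ j\ne i}}P_j^+\quad(1\le i\le\ell),
\qquad T=\sum_{i=1}^\ell T_i .
\]
The projectors $T_0,\ldots,T_\ell$ are mutually orthogonal. The identity
$I+F_0F_i=2(P_0^+P_i^++P_0^-P_i^-)$ gives
\begin{equation}\label{eq:Jdiag}
J=\lambda\Big(\Pi_++\frac1\ell\,\Pi_-\Big),\qquad
\Pi_+=P_0^+\otimes T_0,\qquad \Pi_-=P_0^-\otimes T,
\end{equation}
where
\[
\lambda=\frac{2^\ell}{(2D+1)(D+1)^{\ell-1}} .
\]
Thus the $\ell$ summands of \eqref{eq:J} coincide on $\Pi_+$ and are mutually
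orthogonal on $\Pi_-$. The ranks of $\Pi_+$ and $\Pi_-$ are
\[
r_+=3\Big(\frac{D(D+1)}2\Big)^{\ell},\qquad
r_-=\ell\,\frac{D(D-1)}2\Big(\frac{D(D+1)}2\Big)^{\ell-1}.
\]
Since $D\ge3$, we have $r_+/r_-\le6/\ell$. Finally, set
\begin{equation}\label{eq:constants}
c_0=\log\frac{r_-}{D^\ell}>0,\qquad
q=\frac{\lambda r_-}{2\ell D^\ell}=\frac{D-1}{2(2D+1)} .
\end{equation}

\begin{lemma}\label{lem:branch}
There is a channel $\cT$ with input $Z$ and $\chi(\cT)\ge c_0$ such that, for all
$X$,
\begin{equation}\label{eq:branch}
\Pi_-\,\cG(X)\,\Pi_-=q\,P_0^-\otimes\cT(\Tr_QX).
\end{equation}
\end{lemma}

\begin{proof}
Define $\cT(Y)=(D^\ell/r_-)\,T(Y\otimes I_{\hat Z})T$. The projector $T$ has rank
$r_-$, and $\Tr_{\hat Z}T$ is a multiple of the identity. Hence $\cT$ is a
channel. The projector $P_0^-$ is onto the singlet, so
\begin{equation}\label{eq:singlet}
P_0^-(X\otimes I_{\hat Q})P_0^-=\tfrac12\,P_0^-\otimes\Tr_QX .
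\end{equation}
Together with \eqref{eq:Jdiag} and \eqref{eq:constants}, this proves
\eqref{eq:branch}.

Take the uniform ensemble over an orthonormal basis of $Z$. The average output of
$\cT$ is $T/r_-$, and each individual output has rank at most $D^\ell$. Therefore
$\chi(\cT)\ge\log r_--\log D^\ell=c_0$.
\end{proof}

\section{Bounding the output norm in each subspace}

Each $T_i$ equals $2^{-\ell}I$ plus a combination of swaps. The next lemma shows
that the swaps contribute little to the maximum output norm when $D$ is large.
This remains true when $Z$ is entangled with the input of an arbitrary completely
positive map.

\begin{lemma}\label{lem:swap}
Let $\cM:A\to B$ be completely positive, let $\rho$ be a state on $AZ$, and put
$\xi=(\cM\otimes\id_Z)(\rho)$. For $1<\alpha<\infty$ and $0\le i\le\ell$,
\[
\big\|T_i(\xi\otimes I_{\hat Z})T_i\big\|_\alpha
\le2^{-\ell}D^{\ell/\alpha}(1+D^{-\beta})^\ell\,\nu_\alpha(\cM).
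\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_\alpha(\cM)$, and let $L_1,\ldots,L_e$ be Kraus operators of
$\cM$. For any auxiliary system $W$ and any vector $v$ of $AW$, let
$X(v):\mathbb C^e\to BW$ be the matrix with columns $(L_t\otimes I_W)v$. Then
\[
X(v)X(v)^\dagger=(\cM\otimes\id_W)(\ket v\bra v).
\]
Expand $v=\sum_wv_w\otimes\ket w$ in an orthonormal basis of $W$. We have
$X(v)^\dagger X(v)=\sum_wX(v_w)^\dagger X(v_w)$, and so
\begin{equation}\label{eq:Xnorm}
\|X(v)\|_{2\alpha}^2\le\sum_w\big\|\cM(\ket{v_w}\bra{v_w})\big\|_\alpha
\le\nu\,\|v\|^2 .
\end{equation}

By convexity of the norm, we may assume that $\rho=\ket a\bra a$. Put $X=X(a)$,
so that $\xi=XX^\dagger$. For $S\subseteq\{1,\ldots,\ell\}$, let
$F_S=\prod_{j\in S}F_j$. Since $T_i=2^{-\ell}\sum_S\pm F_S$,
\begin{equation}\label{eq:expand}
\big\|T_i(\xi\otimes I)T_i\big\|_\alpha
=\big\|(X^\dagger\otimes I)T_i(X\otimes I)\big\|_\alpha
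\le2^{-\ell}\sum_S\big\|(X^\dagger\otimes I)F_S(X\otimes I)\big\|_\alpha .
\end{equation}

Fix $S$ and put $d=D^{|S|}$. Expand $a=\sum_{g=1}^da_g\otimes\ket g$ in an
orthonormal basis of the registers in $S$. Then $X=\sum_gX_g\otimes\ket g$ with
$X_g=X(a_g)$, and
\[
(X^\dagger\otimes I)F_S(X\otimes I)=Y\otimes I_{\hat Z_{S^c}},\qquad
Y=\sum_{g,h=1}^dX_g^\dagger X_h\otimes\ket h\bra g_{\hat Z_S}.
\]
By H\"older's inequality and \eqref{eq:Xnorm}, the blocks of $Y$ obey
$\|X_g^\dagger X_h\|_\alpha\le\nu\|a_g\|\|a_h\|$. We now apply \eqref{eq:BK},
using $\sum_g\|a_g\|^2=1$. For $\alpha\ge2$ it gives $\|Y\|_\alpha\le\nu$. For
$\alpha\le2$ it gives
\[
\|Y\|_\alpha\le\nu\Big(\sum_g\|a_g\|^\alpha\Big)^{2/\alpha}
\le\nu\,d^{2/\alpha-1}.
\]
In both cases $\|Y\|_\alpha\le\nu\,d^{1/\alpha-\beta}$. The identity on
$\hat Z_{S^c}$ has norm $(D^\ell/d)^{1/\alpha}$. The term indexed by $S$ in
\eqref{eq:expand} is therefore at most $\nu D^{\ell/\alpha}D^{-\beta|S|}$.
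Summing over $S$ completes the proof.
\end{proof}

\section{Replacing a partial trace by a Hadamard channel}

Let $\cL:A\to BQ$ be any channel. We compare discarding its output qubit with
feeding that qubit to $\cG$:
\[
\cL_0=\Tr_Q\circ\,\cL,\qquad
\cL_{\cG}=(\id_B\otimes\cG)\circ(\cL\otimes\id_Z).
\]
The input system of $\cL_\cG$ is $AZ$. Define
\begin{equation}\label{eq:eta}
\eta(\alpha,\ell,D)=\frac1u\log\left[\frac{D}{D-1}\,(1+D^{-\beta})^\ell
\Big((1-\ell^{-1/2})^{-u}+12\,(6\ell^{-1/2})^{u}\Big)\right].
\end{equation}
On a compact interval of orders in $(1,\infty)$, both $u$ and $\beta$ are bounded
away from zero. We can thus make $\eta$ uniformly small on such an interval by
first choosing $\ell$ large and then choosing $D$ large.

\begin{proposition}\label{prop:replace}
For every channel $\cL:A\to BQ$ and every $\alpha\in(1,\infty)$,
\[
0\le\ca(\cL_\cG)-\ca(\cL_0)-c_0-\frac1u\log q\le\eta(\alpha,\ell,D).
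\]
\end{proposition}

\begin{proof}
We begin with the lower bound. Omitting the fixed singlet from the notation,
Lemma~\ref{lem:branch} says that
\[
\Pi_-\cL_\cG(\rho)\Pi_-=q\,(\cL_0\otimes\cT)(\rho)
\]
for every $\rho$. Given a state $\sigma>0$ on the output of $\cL_\cG$, put
$\sigma'=\Pi_-\sigma\Pi_-/\Tr\{\Pi_-\sigma\}$. Apply the pinching
$\{\Pi_+,\Pi_-\}$ to both arguments of $\Da$, and keep only the second block in
the resulting norm. Data processing and $\Tr\{\Pi_-\sigma\}\le1$ give
\[
\Da(\cL_\cG(\rho)\|\sigma)
\ge\Da\big((\cL_0\otimes\cT)(\rho)\,\big\|\,\sigma'\big)+\frac1u\log q .
\]
Now optimize as in \eqref{eq:radius}. Superadditivity and
$\ca(\cT)\ge\chi(\cT)\ge c_0$ yield
\[
\ca(\cL_\cG)\ge\ca(\cL_0\otimes\cT)+\frac1u\log q
\ge\ca(\cL_0)+c_0+\frac1u\log q .
\]

For the upper bound, fix a state $\sigma>0$ on $B$ and let
$\cM(\cdot)=\sigma^{-u/2}\cL_0(\cdot)\,\sigma^{-u/2}$. In \eqref{eq:radius} for
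$\cL_\cG$, we use the state $\sigma\otimes\tau$, where
\[
\tau=s\,\frac{\Pi_+}{r_+}+(1-s)\,\frac{\Pi_-}{r_-},\qquad s=\ell^{-1/2}.
\]
For an input state $\rho$ on $AZ$, put
\[
\omega=\sigma^{-u/2}(\cL\otimes\id_Z)(\rho)\,\sigma^{-u/2},\qquad
\xi=\Tr_Q\omega=(\cM\otimes\id_Z)(\rho).
\]
The operators $\tau$ and $J$ commute. With $K=\tau^{-u/2}J^{1/2}$, extended by
zero outside the support of $J$, we have
\[
(\sigma\otimes\tau)^{-u/2}\cL_\cG(\rho)(\sigma\otimes\tau)^{-u/2}
=K(\omega\otimes I_{\hat Q\hat Z})K,
\]
and
\[
K^2=\lambda\Big(\frac{r_+}{s}\Big)^u\,\Pi_+
+\frac\lambda\ell\Big(\frac{r_-}{1-s}\Big)^u\sum_{i=1}^\ell P_0^-\otimes T_i .
\]

We estimate the $\ell+1$ diagonal blocks separately. Let
\[
\Lambda=2^{-\ell}D^{\ell/\alpha}(1+D^{-\beta})^\ell\,\nu_\alpha(\cM).
\]
For $1\le i\le\ell$, equation \eqref{eq:singlet} and Lemma~\ref{lem:swap} give
\[
\big\|(P_0^-\otimes T_i)(\omega\otimes I)(P_0^-\otimes T_i)\big\|_\alpha
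=\tfrac12\big\|T_i(\xi\otimes I)T_i\big\|_\alpha\le\tfrac12\Lambda .
\]
The average of $\omega$ over conjugation by the four Pauli operators on $Q$ is
$\frac12I_Q\otimes\xi$. Hence $\omega\le2I_Q\otimes\xi$. Since $P_0^+$ has rank
three, Lemma~\ref{lem:swap} gives
\[
\big\|\Pi_+(\omega\otimes I)\Pi_+\big\|_\alpha
\le2\cdot3^{1/\alpha}\big\|T_0(\xi\otimes I)T_0\big\|_\alpha\le6\Lambda .
\]
By \eqref{eq:blocks}, therefore,
\begin{equation}\label{eq:total}
\big\|K(\omega\otimes I)K\big\|_\alpha
\le\tfrac12\lambda\,r_-^u\,\Lambda
\left[(1-s)^{-u}+12\Big(\frac{r_+}{s\,r_-}\Big)^u\right].
\end{equation}
Here $r_+/(s\,r_-)\le6\ell^{-1/2}$. Moreover,
$D^{\ell/\alpha}r_-^u=D^\ell\,2^{uc_0}$, so that
\[
\tfrac12\lambda\,r_-^u\,2^{-\ell}D^{\ell/\alpha}
=\frac{D^\ell\,2^{uc_0}}{2(2D+1)(D+1)^{\ell-1}}
\le\frac{D}{D-1}\,q\,2^{uc_0}.
\]
The right side of \eqref{eq:total} is thus at most
$q\,2^{u(c_0+\eta)}\nu_\alpha(\cM)$, for every $\rho$. It follows that
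\[
\ca(\cL_\cG)\le\frac1u\log\nu_\alpha(\cM)+c_0+\frac1u\log q+\eta .
\]
The infimum of the first term over $\sigma$ is $\ca(\cL_0)$.
\end{proof}

\begin{remark}
The proof shows how conjugation takes $\cG$ out of the Hadamard class. The
complement of $\cG$ is determined by the separable operator $J$. After
conjugation by $\tau^{-u/2}$, that role passes to $K^2$. For fixed $\alpha>1$ and
large $\ell$, almost all the trace of $K^2$ lies in $\Pi_-$, where $Q\hat Q$ is
maximally entangled.
\end{remark}

\section{Final steps for the simulation theorem}\label{sec:final}

We now prove Theorem~\ref{thm:main}. Let $\cN$ have input dimension $d_A$ and
output dimension $d_B$. Choose $m\ge1$ with $2^m\ge d_Ad_B$. Then $\cN$ has a
dilation $V:A\to BQ_1\cdots Q_m$ whose environment consists of $m$ qubits. Write
$\mathcal V(\cdot)=V(\cdot)V^\dagger$ and define
\begin{equation}\label{eq:H}
\cH=(\id_B\otimes\cG^{\otimes m})\circ(\mathcal V\otimes\id_{Z}^{\otimes m}),
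\qquad c=mc_0,\qquad\gamma=-m\log q .
\end{equation}
The $j$th copy of $\cG$ acts on $Q_j$ and on the $j$th copy of $Z$. A complement
of $\cH$ is
\[
(\cG^c)^{\otimes m}\circ(\cN^c\otimes\id_Z^{\otimes m}).
\]
This is entanglement-breaking by Lemma~\ref{lem:hadamard}, so $\cH$ is Hadamard.
For later use, note that Lemma~\ref{lem:branch} gives
\begin{equation}\label{eq:herald}
\Pi_-^{\otimes m}\,\cH(\cdot)\,\Pi_-^{\otimes m}
=2^{-\gamma}\,(\cN\otimes\cT^{\otimes m})(\cdot),
\end{equation}
with the singlets again omitted.

We fix the parameters as follows. Choose $t\in(0,1/2)$ so small that
\[
t\,(R_{\max}+\log d_B)\le\varepsilon/2,
\]
and so that $u\in[t,1-t]$ for all $\alpha\in[\alpha_0,\alpha_1]$. Then choose
$\ell$ and $D$ so that $m\,\eta(\alpha,\ell,D)\le\varepsilon/2$ whenever
$u\in[t,1-t]$. These choices involve $\cN$ only through $d_A$ and $d_B$.

\textbf{Proof of (a).} Start from $\cN\otimes\cK$, and replace the partial traces
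over $Q_1,\ldots,Q_m$ by copies of $\cG$ in turn. At step $j$, use
Proposition~\ref{prop:replace} for the following channel $\cL$. It applies
$\mathcal V\otimes\cK$, applies $\cG$ at $Q_1,\ldots,Q_{j-1}$, keeps $Q_j$, and
discards the remaining qubits. Adding the $m$ resulting inequalities gives
\begin{equation}\label{eq:onecopy}
0\le\ca(\cH\otimes\cK)-\ca(\cN\otimes\cK)-c+\frac\gamma u
\le m\,\eta(\alpha,\ell,D)
\end{equation}
for every $\alpha\in(1,\infty)$. This proves (a).

\textbf{Proof of (b).} By \eqref{eq:inf}, it suffices to treat finite $k$. Apply
\eqref{eq:onecopy} with
$\cK=\cH^{\otimes(j-1)}\otimes\cN^{\otimes(k-j)}$ for $j=1,\ldots,k$, and average
over $j$. We obtain
\begin{equation}\label{eq:kcopy}
0\le\frac1k\ca(\cH^{\otimes k})-\frac1k\ca(\cN^{\otimes k})-c+\frac\gamma u
\le m\,\eta(\alpha,\ell,D).
\end{equation}
Fix $R\in[0,R_{\max}]$, and regard $\alpha$ as a function of $u\in(0,1)$. Put
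\[
x(u)=\frac1k\ca(\cN^{\otimes k}),\qquad f(u)=u\,(R-x(u)),\qquad
g(u)=u\Big(R+c-\frac1k\ca(\cH^{\otimes k})\Big).
\]
By \eqref{eq:MO}, $\sup f=\sE_k(\cN,R)$ and $\sup g=\sE_k(\cH,R+c)$. The left
inequality in \eqref{eq:kcopy} gives $g\le f+\gamma$ on all of $(0,1)$. This is
the upper bound in \eqref{eq:main-b}.

The right inequality in \eqref{eq:kcopy} gives $g\ge f+\gamma-\varepsilon/2$ on
$[t,1-t]$. It remains to control $f$ outside this interval. Recall that $x$ is
nondecreasing with values in $[0,\log d_B]$. Hence
\begin{align*}
f(u)&\le tR\le f(t)+t\log d_B&&\text{for }u<t,\\
f(u)&\le u\,(R-x(1-t))\le f(1-t)+tR&&\text{for }u>1-t.
\end{align*}
The supremum of $f$ over $[t,1-t]$ is therefore at least $\sup f-\varepsilon/2$.
This gives the lower bound in \eqref{eq:main-b}, and completes the proof of
Theorem~\ref{thm:main}. \qed

\section{Consequences for Hadamard channels}\label{sec:consequences}

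\subsection{Failure of additivity at every order between one and infinity}

We use the following result of Hayden and Winter \cite{HW08}, in the form given
by Aubrun, Szarek, and Werner \cite{ASW10}. For each $\alpha\in(1,\infty)$ there
is a constant $b$ such that, for all sufficiently large $d$, some channel $\cM$
with output dimension $d$ satisfies
\begin{equation}\label{eq:HW}
\nu_\alpha(\cM)\le2^{b}d^{-u},\qquad
\Tr\big\{\Phi_d\,(\cM\otimes\overline{\cM})(\Phi)\big\}\ge2^{-b}d^{-u}.
\end{equation}
Here $\overline\cM$ is the complex conjugate channel, and $\Phi$ and $\Phi_d$ are
the standard maximally entangled states of the two inputs and of the two outputs.

\begin{corollary}\label{cor:nonadd}
For every $\alpha\in(1,\infty)$ and every $\Delta>0$, there are a Hadamard
channel $\cH$ and a rate $R$ such that
\[
\ca(\cH^{\otimes2})\ge2\ca(\cH)+\Delta,\qquad
\sE_2(\cH,R)\le\sE_1(\cH,R)-\Delta .
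\]
\end{corollary}

\begin{proof}
Let $\cN$ have the input of $\cM$ together with a control register, which it
measures. The outcome selects $\cM$ or $\overline\cM$, and also selects one of
the $d^2$ Weyl unitaries to apply to the output. Every output of $\cN$ has
$\alpha$-norm at most $2^bd^{-u}$. Taking $\sigma=I/d$ in \eqref{eq:radius} and
using \eqref{eq:MO}, we find
\[
\ca(\cN)\le b/u,\qquad\sE_1(\cN,\log d)\ge u\log d-b .
\]
With two uses, the sender can feed $\Phi$ to $\cM\otimes\overline\cM$ and encode
one of $d^2$ messages in the first Weyl unitary. By \eqref{eq:HW}, a measurement
in the Bell basis decodes correctly with probability at least $2^{-b}d^{-u}$.
Consequently,
\[
\sE_2(\cN,\log d)\le\tfrac12(u\log d+b),\qquad
\ca(\cN^{\otimes2})\ge\log d-b/u,
\]
where the second inequality follows from the first and \eqref{eq:MO}.

Apply Theorem~\ref{thm:main} with $\varepsilon=1$, $R_{\max}=\log d$, and
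$\alpha_0=\alpha_1=\alpha$. For $R=c+\log d$ we obtain
\begin{align*}
\ca(\cH^{\otimes2})-2\ca(\cH)&\ge\log d-3b/u-2,\\
\sE_1(\cH,R)-\sE_2(\cH,R)&\ge\tfrac12(u\log d-3b)-1 .
\end{align*}
Both right sides exceed $\Delta$ when $d$ is large.
\end{proof}

\begin{remark}
Additivity holds on the Hadamard class at both ends of this range of orders. For
$\alpha=1$, see Refs.~\cite{KMNR07,BHTW10}. For $\alpha=\infty$, the quantity is
$\log\min\{\Tr S: S\ge\cH(\rho)\text{ for all }\rho\}$, and the choice
$S=\cH(I)$ bounds it by $\log d_A$. Up to an isometry on the output, a Hadamard
channel has a dilation $\sum_x\ket x_B\ket{\psi_x}_E\bra{\phi_x}$ with unit
vectors $\psi_x$ and $\sum_x\ket{\phi_x}\bra{\phi_x}=I$. Any feasible $S$ then
has $\bra xS\ket x\ge\|\phi_x\|^2$, so $\Tr S\ge d_A$. The value is thus exactly
$\log d_A$, which is additive.
\end{remark}

\subsection{No finite block length suffices}

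The direct sum $\bigoplus_i\cN_i$ measures which of several orthogonal subspaces
contains the input, and applies the corresponding $\cN_i$. The outputs of
different $\cN_i$ lie in orthogonal subspaces. For $1\le\alpha<\infty$,
\begin{equation}\label{eq:sum}
\ca\Big(\bigoplus_i\cN_i\Big)=\log\sum_i2^{\ca(\cN_i)} .
\end{equation}
The case $\alpha=1$ appears in Ref.~\cite{FW07}. For a proof at all these orders,
pinching lets us take $\sigma=\bigoplus_is_i\sigma_i$ in \eqref{eq:radius}. By
convexity, the maximum over $\rho$ is attained within one summand. The radius is
then $\min_s\max_i[\ca(\cN_i)-\log s_i]$, where $s$ ranges over probability
distributions, and this equals the right side of \eqref{eq:sum}.

Write $\cN^+$ for the direct sum of $\cN$ with the channel whose input and output
are one-dimensional.

\begin{lemma}\label{lem:plus}
Let $1\le\alpha<\infty$, and suppose that $\ca(\cN^{\otimes2})>2\ca(\cN)$. Then
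every term of the sequence $\frac1k\ca((\cN^+)^{\otimes k})$ is strictly below
its limit.
\end{lemma}

\begin{proof}
Put $x_j=\ca(\cN^{\otimes j})$ and $x_0=0$. By superadditivity, $x_j/j$ converges
to $x=\sup_jx_j/j$. The hypothesis gives $x_1<x$. By \eqref{eq:sum},
\[
2^{\ca((\cN^+)^{\otimes k})}=\sum_{j=0}^k\binom kj2^{x_j}<(1+2^x)^k .
\]
For every $\delta>0$ there is a constant $a$ with $x_j\ge j(x-\delta)-a$ for all
$j$. The sum is then at least $2^{-a}(1+2^{x-\delta})^k$. Hence the limit of the
sequence is $\log(1+2^x)$.
\end{proof}

\begin{corollary}\label{cor:blocks}
\begin{enumerate}
\item[(a)] For each $\alpha\in(1,\infty)$ there is a Hadamard channel $\cH$ such
that, for all $k\ge1$,
\[
\frac1k\ca(\cH^{\otimes k})<\lim_{n\to\infty}\frac1n\ca(\cH^{\otimes n}).
\]
\item[(b)] For each $k\ge1$ there are a Hadamard channel $\cH$ and a rate $R$
such that $\sE_\infty(\cH,R)<\sE_j(\cH,R)$ for all $j\le k$.
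\end{enumerate}
\end{corollary}

\begin{proof}
If $\cH$ is Hadamard, then so is $\cH^+$, because it has the complement
$(\cH^c)^+$. Thus (a) follows from Corollary~\ref{cor:nonadd} and
Lemma~\ref{lem:plus}.

For (b), there is a channel $\cN_1$ with
$\chi(\cN_1^{\otimes2})>2\chi(\cN_1)$ \cite{H09,S04,FW07}. Put $\cN=\cN_1^+$. By
Lemma~\ref{lem:plus}, we can choose $R'$ with
\[
\max_{j\le k}\frac1j\,\chi(\cN^{\otimes j})<R'<C(\cN).
\]
Then $\sE_\infty(\cN,R')=0$. For $j\le k$, taking $\alpha$ near one in
\eqref{eq:MO} shows that $\sE_j(\cN,R')>0$. Apply Theorem~\ref{thm:main} with
$R_{\max}=R'$ and $\varepsilon<\min_{j\le k}\sE_j(\cN,R')$, and set $R=R'+c$.
\end{proof}

\subsection{Classical feedback}

In a protocol with classical feedback, the receiver may apply an instrument to
his systems after each channel use and report the outcome to the sender. Let
$C^{\mathrm{fb}}$ and $\sE^{\mathrm{fb}}$ denote the capacity and the strong
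converse exponent for these protocols. For entanglement-breaking channels,
$\sE^{\mathrm{fb}}=\sE_1$ \cite{DW18,MO17}.

We need two known results. First, Smith and Smolin \cite{SS09} gave channels with
$C^{\mathrm{fb}}>C$. Their capacity bound uses only second moments of the random
unitaries in the channel, so a finite unitary $2$-design gives a
finite-dimensional example. Second, the exponential strong converse of
Refs.~\cite{CT26,BT26} states that every channel satisfies
\begin{equation}\label{eq:SC}
\sE_\infty(\cN,R)>0\qquad\text{for all }R>C(\cN).
\end{equation}

\begin{corollary}\label{cor:feedback}
For every $\Delta>0$ there are a Hadamard channel $\cH$ and a rate $R$ such that
$\sE^{\mathrm{fb}}(\cH,R)\le\sE_\infty(\cH,R)-\Delta$.
\end{corollary}

\begin{proof}
Choose $\cN_1$ and $R_1$ with $C(\cN_1)<R_1<C^{\mathrm{fb}}(\cN_1)$. Put
$\cN=\cN_1^{\otimes j}$ and $R'=jR_1$. By \eqref{eq:SC}, we can take $j$ so large
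that
\[
\sE_\infty(\cN,R')=j\,\sE_\infty(\cN_1,R_1)\ge\Delta+1 .
\]
Construct $\cH$ as in Section~\ref{sec:final}, with $\varepsilon=1$ and
$R_{\max}=R'$, and put $R=R'+c$. Then $\sE_\infty(\cH,R)\ge\gamma+\Delta$.

We have $R'<C^{\mathrm{fb}}(\cN)$ and $c\le\chi(\cT^{\otimes m})$. Hence there
are feedback protocols of rate $R$ for $\cN\otimes\cT^{\otimes m}$ whose success
probability tends to one. Run them over $\cH$, with the receiver testing the
projector $\Pi_-^{\otimes m}$ after each use and continuing arbitrarily if a test
fails. By \eqref{eq:herald}, all $n$ tests pass with probability $2^{-n\gamma}$.
Conditioned on that event, the protocol runs exactly as it does over
$\cN\otimes\cT^{\otimes m}$. Thus $\sE^{\mathrm{fb}}(\cH,R)\le\gamma$.
\end{proof}

\subsection{Recovering the capacity of an arbitrary channel}

Let $C_\gamma(\cH)=\sup\{R:\sE_\infty(\cH,R)\le\gamma\}$. This is the supremum of
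the rates that can be reached with success probability $2^{-n\gamma-o(n)}$.

\begin{corollary}\label{cor:capacity}
Let $\cN$ be a channel and let $\delta>0$. For suitable $\ell$ and $D$, the
Hadamard channel $\cH$ and the constants $c,\gamma$ of \eqref{eq:H} satisfy
\[
C(\cN)\le C_\gamma(\cH)-c\le C(\cN)+\delta .
\]
\end{corollary}

\begin{proof}
Put $R_{\max}=C(\cN)+\delta$. By \eqref{eq:SC}, we can apply
Theorem~\ref{thm:main} with $0<\varepsilon<\sE_\infty(\cN,R_{\max})$. Then
$\sE_\infty(\cH,R_{\max}+c)>\gamma$, and monotonicity in the rate gives the upper
bound. If $R=0$ or $0<R<C(\cN)$, then $\sE_\infty(\cN,R)=0$, and so
$\sE_\infty(\cH,R+c)\le\gamma$. This gives the lower bound.
\end{proof}

\section{Conclusion}

Entanglement-breaking channels and Hadamard channels both have single-letter
classical capacities, but they behave very differently above capacity. The
exponent of an entanglement-breaking channel is single-letter and unaffected by
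feedback. The exponents of Hadamard channels approximate translates of the
exponents of all channels. In particular, no order $\alpha\in(1,\infty)$ makes
$\ca$ additive on the whole Hadamard class, so the dependence of $\alpha$ on the
channel in the additivity argument of Ref.~\cite{WWY14} cannot be removed.

Our results have three limitations. The channel $\cH$ has very large dimension,
which grows as the accuracy improves and as the interval of orders approaches one
or infinity. The simulation takes place at rates near $c$, where the success
probability is already about $2^{-n\gamma}$. It does not describe a fixed
Hadamard channel at rates just above its capacity. Finally,
Corollary~\ref{cor:feedback} concerns the exponent only. We have not determined
whether classical feedback can increase the classical capacity of a Hadamard
channel.

\end{document}
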